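# A short convergence proof for the large-step analytic center method under the Relative Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Den Hertog, Roos, and Terlaky analyzed a large-step method of centers for convex programs with $n$ constraints. They assumed a bounded, strictly feasible region and twice continuously differentiable data satisfying the Relative Lipschitz Condition with constant $M$. From an approximately centered start with optimality gap at most $1/\epsilon$, their method reaches an $\epsilon$-optimal solution in $O((1+M^2)\sqrt n\,|\ln\epsilon|)$ or $O((1+M^2)n|\ln\epsilon|)$ iterations, according to the size of the updates.

We give a short, self-contained proof for the same algorithm under the same assumptions, with a smaller explicit bound on the number of inner iterations. The proof uses no duality, no third derivatives, and no point of the central path. The cost of updating the lower bound is obtained from one application of convexity to three points.

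**Key words.** convex programming, method of centers, Newton method, iteration bound

**AMS(MOS) subject classification.** 90C25

## 1. Introduction

The method of centers goes back to Huard [5], and Renegar [11] obtained from it a polynomial algorithm for linear programming. Jarre [6] analyzed a small-step version for convex programs satisfying the Relative Lipschitz Condition. Den Hertog, Roos, and Terlaky [4] then showed that the lower bound on the optimal value may be raised by any fixed fraction of the current gap, provided that centrality is restored by linesearches along Newton directions. Their Theorems 5.1 and 5.2, and the resulting iteration bounds, are the subject of this paper.

The proof in [4] has nine lemmas. Its local part rests on a bound for every term of a Taylor series, proved in an appendix, and on an argument quoted from [6]. Its global part passes through the exact center. The iterate is compared with that center, Wolfe duality bounds the gap there, and the optimality conditions are differentiated along the central path.

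A shorter route is offered by the self-concordance theory of Nesterov and Nemirovskii [10]. Jarre [7] related self-concordance to the Relative Lipschitz Condition, and Den Hertog [3] treated the center method in the self-concordant setting. For compact accounts of the related barrier method, see [1, Chaps. 9 and 11] and [2]. On this route one first bounds the third derivative of the potential and then integrates the bound to obtain local estimates. The effect of a large update must still be estimated separately. In the analyses known to us, this is done through an exact center or a dual feasible point.

We simplify both parts. The local estimate is read off directly from the Relative Lipschitz Condition and one identity for the logarithm. It shows that the inner loop stops at a point whose potential is almost minimal, and the rest of the proof uses nothing else about that point. Moving the point toward an optimal solution bounds the number of outer iterations. Averaging it, at a *decreased* lower bound, with an arbitrary point at the increased lower bound controls the number of inner iterations.

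Several ingredients are not new. Lemmas 4.1 and 4.2 are counterparts of [4, Lemmas 4.2–4.5] and of standard inequalities for self-concordant functions [10]. The comparison on the boundary of an ellipsoid in Lemma 4.2 follows [4, 6], and the counting scheme in §5 is that of [4]. The averaging in Lemma 4.4 is familiar in convex analysis, where it shows that a convex function touched from above by a smooth function has small second differences. See Kiselman [9] and Kirchheim and Kristensen [8] for regularity results of this kind. We have not seen it used to bound the cost of an update in an interior point method.

Section 2 fixes the assumptions, and §3 recalls the algorithm. Four lemmas are proved in §4, and the iteration bounds follow in §5.

## 2. Preliminaries

The problem is

$$\text{(CP)}\qquad z^*=\max\{f_0(y):y\in\mathcal F\},\qquad \mathcal F=\{y\in\mathbb R^m: f_i(y)\le0,\ 1\le i\le n\}.$$

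The functions $-f_0,f_1,\dots,f_n$ are convex and twice continuously differentiable on $\mathcal F$. As in [4], the interior $\mathcal F'$ of $\mathcal F$ is the set where all constraints hold strictly, and it is assumed nonempty and bounded. A point $y\in\mathcal F$ is *$\epsilon$-optimal* if $z^*-f_0(y)\le\epsilon$. We take $0<\epsilon<1$, and $\epsilon\le\frac12$ in $O$-estimates.

Fix a positive integer $q$ and put $N=n+q$. For a lower bound $z<z^*$, set $f_i=z-f_0$ for $n<i\le N$, and let $\mathcal F_z=\{y\in\mathcal F':f_0(y)>z\}$. The potential function is

$$\phi(y,z)=-q\ln(f_0(y)-z)-\sum_{i=1}^n\ln(-f_i(y))=-\sum_{i=1}^N\ln(-f_i(y))$$

for $y\in\mathcal F_z$, and $+\infty$ otherwise. Each term is the negative logarithm of a concave function of the pair $(y,z)$. Hence $\phi$ is *jointly* convex in $(y,z)$.

The gradient and Hessian of $\phi$ with respect to $y$ are

$$g=\sum_{i=1}^N\frac{\nabla f_i(y)}{-f_i(y)},\qquad H=\sum_{i=1}^N\left[\frac{\nabla f_i(y)\nabla f_i(y)^T}{f_i(y)^2}+\frac{\nabla^2f_i(y)}{-f_i(y)}\right].$$

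We write $\|d\|_H=\sqrt{d^THd}$. The matrix $H$ is positive semidefinite, and its definiteness will follow from Lemma 4.1.

We assume the *Relative Lipschitz Condition* with constant $M\ge0$ at the lower bounds $z$ used by the algorithm. That is, for $y\in\mathcal F_z$, $y+h\in\mathcal F'$, $w\in\mathbb R^m$, and $1\le i\le N$,

$$\left|w^T\left(\nabla^2f_i(y+h)-\nabla^2f_i(y)\right)w\right|\le M\|h\|_H\,w^T\nabla^2f_i(y)w, \tag{1}$$

where $H$ is evaluated at $(y,z)$.

We also use the elementary inequalities

$$u-\frac{u^2}2\le\ln(1+u)\le u\quad(u\ge0),\qquad -\ln(1-u)\le u+\frac{u^2}{2(1-u)}\quad(0\le u<1). \tag{2}$$

## 3. The algorithm

Let $p=-H^{-1}g$ be the Newton direction, and let

$$\tau=\frac1{8(1+2M)}.$$

We call $y\in\mathcal F_z$ *centered for $z$* if $\|p\|_H\le\tau$. The following is the method of [4].

**Algorithm**

**Input:** an updating factor $\theta\in(0,1)$; an accuracy parameter $t\in\mathbb N$; a lower bound $z^0$ with $z^*-z^0\le1/\epsilon$; a point $y^0$ centered for $z^0$.

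Set $y:=y^0$ and $z:=z^0$. While $f_0(y)-z>e^{-t}$, perform an *outer iteration*:

1. While $\|p\|_H>\tau$, replace $y$ by the minimizer of $\phi(\cdot,z)$ on the ray $\{y+\alpha p:\alpha>0\}$. Each such linesearch is an *inner iteration*.
2. Set $z:=z+\theta(f_0(y)-z)$.

Both steps preserve $y\in\mathcal F_z$. We number the outer iterations $k=0,1,\dots$. Iteration $k$ works with the bound $z^k$ and produces a point $y^k$ centered for $z^k$. Iteration $0$ needs no linesearch.

## 4. Preliminary lemmas

The four lemmas have the following roles:

- Lemma 4.1 encloses the potential locally between two quadratic expressions. It is the only place where (1) is used.
- Lemma 4.2 shows that either a linesearch makes definite progress or the potential is already almost minimal.
- Lemma 4.3 bounds $z^*-z$ at a centered point.
- Lemma 4.4 bounds the decrease in potential that is available after an update.

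**Lemma 4.1.** *Let $y\in\mathcal F_z$ and $r=\|d\|_H<1/(1+M)$. Then $y+d\in\mathcal F_z$ and*

$$\frac{1-Mr}{1+r}\cdot\frac{r^2}2\ \le\ \phi(y+d,z)-\phi(y,z)-g^Td\ \le\ \frac{1+Mr}{1-r}\cdot\frac{r^2}2. \tag{3}$$

*Proof.* Assume first that $y+d\in\mathcal F_z$. Define $a_i,b_i,c_i$ by

$$a_i=\frac{\nabla f_i(y)^Td}{-f_i(y)},\qquad c_i=\frac{d^T\nabla^2f_i(y)d}{-f_i(y)},\qquad \frac{f_i(y+d)}{f_i(y)}=1-a_i-b_i.$$

Then $c_i\ge0$, $g^Td=\sum a_i$, and $r^2=\sum(a_i^2+c_i)$. Taylor's formula with second-order remainder and (1) give

$$0\le\tfrac12(1-Mr)c_i\le b_i\le\tfrac12(1+Mr)c_i. \tag{4}$$

We have $|a_i|\le r$ and $c_i\le r^2-a_i^2\le2r(r-a_i)$. Since $r(1+Mr)\le1$, it follows from (4) that $b_i\le r-a_i$. Thus

$$-r\le a_i\le a_i+b_i\le r. \tag{5}$$

The middle expression in (3) is the sum over $i$ of

$$-\ln(1-a_i-b_i)-a_i=\int_0^{a_i}\frac{u\,du}{1-u}+\int_{a_i}^{a_i+b_i}\frac{du}{1-u}.$$

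By (5), both denominators lie in $[1-r,1+r]$. So this term lies between $(a_i^2/2+b_i)/(1+r)$ and $(a_i^2/2+b_i)/(1-r)$. Inserting (4) and summing proves (3).

It remains to show that $y+d\in\mathcal F_z$. Otherwise the segment from $y$ to $y+d$ has a first point $x$ outside the open set $\mathcal F_z$. Applying (5) to the earlier points of the segment and passing to the limit gives $f_i(x)/f_i(y)\ge1-r>0$ for every $i$. Then $x\in\mathcal F_z$, a contradiction. □

In particular, if $\|d\|_H=0$, then the bounded set $\mathcal F_z$ contains $y+\alpha d$ for all real $\alpha$, so $d=0$. Hence $H$ is positive definite and $p$ is well defined.

**Lemma 4.2.** *Let $y\in\mathcal F_z$.*

(i) *If $\|p\|_H>\tau$, a linesearch along $p$ lowers the potential by at least $\delta=\frac49\tau^2$.*

(ii) *If $\|p\|_H\le\tau$, then*

$$\phi(x,z)\ge\phi(y,z)-\tau^2\qquad\text{for all }x. \tag{6}$$

*Proof.* (i) Take $d=rp/\|p\|_H$ with $r=\frac89\tau$. Then $g^Td=-r\|p\|_H\le-r\tau$. Also $(1+Mr)/(1-r)\le\frac98$, because $(9+8M)r\le1$. By (3), this step already lowers the potential by at least $r\tau-\frac9{16}r^2=\frac49\tau^2$.

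(ii) Let $r=\|d\|_H\le4\tau$. Then $g^Td=-p^THd\ge-\tau r$. Also $(1-Mr)/(1+r)\ge\frac12$, because $(1+2M)r\le1$. By (3),

$$\phi(y+d,z)-\phi(y,z)\ge\tfrac14r^2-\tau r\ge-\tau^2.$$

The middle expression vanishes at $r=4\tau$. By convexity along rays from $y$, we therefore have $\phi(y+d,z)\ge\phi(y,z)$ whenever $\|d\|_H\ge4\tau$. □

The next two lemmas use only (6) and convexity.

**Lemma 4.3.** *If $y$ is centered for $z$, then*

$$z^*-z\le\kappa\,(f_0(y)-z),\qquad\text{where }\ \kappa=\left(1+\frac nq\right)\left(1+\frac{2\tau}{\sqrt q}\right).$$

*Proof.* Put $R=(z^*-z)/(f_0(y)-z)$. Let $y^*$ be optimal, let $u>0$, and set $x=(y+uy^*)/(1+u)$. Concavity gives

$$-f_i(x)\ge\frac{-f_i(y)}{1+u}\quad(i\le n),\qquad f_0(x)-z\ge\frac{1+uR}{1+u}\,(f_0(y)-z).$$

Hence (6) yields

$$q\ln(1+uR)\le\tau^2+N\ln(1+u).$$

Choose $u=v/R$ with $v=\tau/\sqrt q\le\frac18$. By (2),

$$q\left(v-\tfrac12v^2\right)\le qv^2+Nv/R.$$

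Therefore $R\le(N/q)/(1-\frac32v)\le(N/q)(1+2v)=\kappa$. □

**Lemma 4.4.** *Let $y$ be centered for $z$, and let $\bar z=z+\theta(f_0(y)-z)$. Then, for every $x\in\mathcal F_{\bar z}$,*

$$\phi(y,\bar z)-\phi(x,\bar z)\le3\tau^2+\frac34\cdot\frac{q\theta^2}{1-\theta}.$$

*Proof.* Put $\underline z=z-\frac\theta2(f_0(y)-z)$, so that $z=(\bar z+2\underline z)/3$. By (6) and the joint convexity of $\phi$,

$$3\phi(y,z)-3\tau^2\le3\phi\left(\frac{x+2y}3,\,z\right)\le\phi(x,\bar z)+2\phi(y,\underline z).$$

The definition of $\phi$ gives

$$\phi(y,\bar z)=\phi(y,z)-q\ln(1-\theta),\qquad \phi(y,\underline z)=\phi(y,z)-q\ln(1+\theta/2).$$

Combining these relations and using (2), we obtain

$$\begin{aligned}\phi(y,\bar z)-\phi(x,\bar z)&\le3\tau^2-q\ln(1-\theta)-2q\ln(1+\theta/2)\\&\le3\tau^2+\frac{q\theta^2}{2(1-\theta)}+\frac{q\theta^2}4 .\end{aligned}$$

The claim follows because $1\le1/(1-\theta)$. □

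## 5. Convergence analysis

The assumptions of §2 and the input conditions of §3 remain in force. We count the outer iterations first. Each of them is finite by Theorem 5.2, whose proof does not use Theorem 5.1.

**Theorem 5.1.** *Let $t\ge\ln\dfrac{\kappa}{(1-\theta)\epsilon}$. Then the algorithm has found an $\epsilon$-optimal solution by the end of outer iteration*

$$K=\left\lceil\frac{2\kappa}\theta\,|\ln\epsilon|\right\rceil,$$

*and the point at which it stops is $\epsilon$-optimal. If $t$ is the least admissible integer, it stops by the end of outer iteration $\lceil\frac\kappa\theta(2|\ln\epsilon|+1+\ln\kappa)\rceil$.*

*Proof.* Put $\sigma_k=f_0(y^k)-z^k$. By Lemma 4.3,

$$z^*-z^{k+1}=z^*-z^k-\theta\sigma_k\le\left(1-\frac\theta\kappa\right)(z^*-z^k).$$

Hence

$$z^*-z^k\le e^{-k\theta/\kappa}/\epsilon. \tag{7}$$

Since $f_0(y^k)>z^k$, the point $y^k$ is $\epsilon$-optimal if $k\ge K$.

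The quantity tested after iteration $k$ is $f_0(y^k)-z^{k+1}=(1-\theta)\sigma_k$, and the quantity tested initially is $\sigma_0$. So if the algorithm stops at $y^k$, Lemma 4.3 gives

$$z^*-f_0(y^k)\le\kappa\sigma_k\le\frac{\kappa e^{-t}}{1-\theta}\le\epsilon.$$

For the least admissible $t$ we have $e^{-t}\ge(1-\theta)\epsilon/(e\kappa)$, so the algorithm stops once $\sigma_k\le\epsilon/(e\kappa)$. Since $\sigma_k\le z^*-z^k$, the last assertion follows from (7). □

**Theorem 5.2.** *If each linesearch lowers the potential by at least $\delta>0$, the number $P$ of inner iterations in any outer iteration satisfies*

$$P\delta\le3\tau^2+\frac34\cdot\frac{q\theta^2}{1-\theta}.$$

*One may take $\delta=\frac49\tau^2$, and therefore*

$$P\le7+108(1+2M)^2\,\frac{q\theta^2}{1-\theta}. \tag{8}$$

*Proof.* Iteration $0$ has $P=0$. Iteration $k+1$ starts from $y^k$, which is centered for $z^k$. By Lemma 4.4, its linesearches together lower $\phi(\cdot,z^{k+1})$ by at most $3\tau^2+\frac34q\theta^2/(1-\theta)$. The value of $\delta$ is given by Lemma 4.2(i). □

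Now take $q=n$, so that $\kappa\le\frac52$, and take the least admissible $t$. By the two theorems, the algorithm stops with an $\epsilon$-optimal solution after

$$O\left(\left(\frac1\theta+(1+M)^2\frac{n\theta}{1-\theta}\right)|\ln\epsilon|\right) \tag{9}$$

iterations in total. This gives the two bounds of [4]:

- for $\theta=\nu/\sqrt n<1$ with a constant $\nu>0$, the total is $O((1+M^2)\sqrt n\,|\ln\epsilon|)$;
- for a constant $\theta\in(0,1)$, the total is $O((1+M^2)\,n\,|\ln\epsilon|)$.

*Remark 1.* Theorems 5.1 and 5.2 contain those of [4] for all $q$ and $\theta$. With $\beta=\frac52\tau$, the outer bound there has the factor $(1+n/q)(1+\beta/\sqrt q)$, which exceeds $\kappa$. The inner bound there is

$$P\delta\le1+\frac{\theta\beta q}{\sqrt q+\beta}+\frac{\theta^2q}{1-\theta},\qquad \delta=\frac1{140(1+2M)^2}.$$

Our value $\delta=1/(144(1+2M)^2)$ is slightly smaller. Nevertheless, (8) is always below the resulting bound on $P$, since $7<140$ and $108<140$.

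*Remark 2.* The value of $t$ suggested in [4] does not involve $1-\theta$. We include this factor because the stopping test is made after the lower bound has been updated. The choice of $t$ has no influence on the iterates.

*Remark 3.* The weights $\frac13,\frac23$ in Lemma 4.4 serve only to obtain the constants of Remark 1. With equal weights and $\underline z=2z-\bar z$, the same argument gives $P\delta\le2\tau^2-q\ln(1-\theta^2)$, which also implies (9).

*Remark 4.* If $\theta$ may depend on $M$, the choice $\theta=1/(2(1+M)\sqrt n)$ in (9) gives $O((1+M)\sqrt n\,|\ln\epsilon|)$ iterations. This is the order one expects from self-concordance theory.

*Remark 5.* As in [4], the starting point need not be centered. For any $y^0\in\mathcal F_{z^0}$, run the inner loop once before the first stopping test. By Lemma 4.2(i), this costs at most $(\phi(y^0,z^0)-\inf_x\phi(x,z^0))/\delta$ additional linesearches.
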